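# Sharp limits of *L*-subdifferential optimality conditions for concave quadratic minimization with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A vertex of a box minimizes $f$ if it minimizes an $L$-subgradient of $f$ at that vertex. We determine how close to necessary this condition can be made, for concave quadratic $f$, by the choice of the class $L$. Let $\rho(L)$ be the least factor such that $L$ certifies a given vertex whenever it stays optimal on the box dilated about it by that factor. For the class of Jeyakumar, Rubinov and Wu, $\rho(L)$ equals the number $n$ of variables. Among linear spaces of quadratics with a given dimension of Hessians, block-diagonal spaces are exactly optimal. Among linear spaces of polynomials of dimension at most $k$ and degree at most $d$, where $k\ge3n$ and $d\ge2$, the best factor is $\Theta(1+n^2/(kd^2))$. Up to a logarithm, the lower bound extends to nonlinear classes with a polynomial parametrization of bounded degree. For such classes of quadratics, $o(n^2)$ parameters cannot asymptotically improve the approximation ratio $\pi/2$ of diagonal perturbations for concave forms, and $n^{2-\varepsilon}$ parameters cannot improve the order $\log n$ for forms with zero diagonal.

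**Keywords** Quadratic optimization · Global optimality conditions · $L$-subdifferentials · Box constraints · Lower bounds

**AMS subject classification** 90C26 · 90C20 · 41A17

## 1 Introduction

We study the problem

$$\text{(QP)}\qquad \min\ f(x)=\tfrac12x^{\mathrm T}Ax+a^{\mathrm T}x\quad\text{s.t.}\quad x\in S=\prod_{i=1}^n[u_i,v_i],$$

where $u_i<v_i$ and $A$ belongs to the space $S^n$ of real symmetric matrices. Given a class $L$ of functions, an *$L$-subgradient* of $f$ at $\bar x$ is an $l\in L$ with $f(x)-f(\bar x)\ge l(x)-l(\bar x)$ on $\mathbb R^n$. If $\bar x$ minimizes such an $l$ over $S$, then $\bar x$ solves (QP), and we say that $L$ *certifies* $\bar x$.

Jeyakumar, Rubinov and Wu [1] used the quadratics with diagonal Hessian as $L$. Their conditions extend those of Beck and Teboulle [2] and are also necessary when $A$ is diagonal. They proposed non-quadratic classes as a next step. Later work treats cubic objectives [3], separable polynomial underestimators [4, 5] and non-diagonal perturbations [6].

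The limits of the diagonal class as a source of lower bounds are well understood. Its worst-case ratio is $\pi/2$ for concave forms [7, 8], and of order $\log n$ for forms with zero diagonal [9–11]. Size lower bounds are also known for semidefinite relaxations [12, 13]. These do not apply to a general class $L$, because minimizing $l$ over $S$ may itself be NP-hard. We know of no earlier bound that covers all classes with a given number of parameters.

Our aim is to find what any choice of $L$ can achieve. We measure a class by its *dilation factor* $\rho(L)$, which says how much larger a box a vertex must be optimal on before $L$ is sure to certify it on $S$, for concave $f$. For linear spaces of quadratics we find the best factor exactly, by a reduction to Turán's theorem. For linear spaces of polynomials we find it up to an absolute constant. For separable polynomials of even degree $d=o(\sqrt n)$ it is $(1+o(1))\,n/(d-1)^2$. We then treat nonlinear classes, such as sparse plus low-rank Hessians chosen after seeing the instance. All results concern the existence of certificates. We do not claim that the certificates can be found or checked efficiently.

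Section 2 gives the lower bound for linear classes and settles the quadratic case. Section 3 constructs non-quadratic subgradients of the matching order. Section 4 deals with nonlinear classes, and Sect. 5 lists remaining questions.

## 2 Dilation factors and linear classes

An affine change of each coordinate preserves degree, dimension and block structure. So we take $S=[0,1]^n$ and $\bar x=0$. Put $B=-A/2$ and $B[x]=x^{\mathrm T}Bx$, so that $f(x)=a^{\mathrm T}x-B[x]$.

For $\rho\ge1$, call $f$ *$\rho$-stable* if $B\succeq0$ and $0$ minimizes $f$ over $[0,\rho]^n$. For $B\succeq0$, concavity shows that this is equivalent to

$$\rho B[z]\le a^{\mathrm T}z\qquad\text{for all } z\in\{0,1\}^n. \tag{1}$$

It implies $a_i\ge\rho B_{ii}\ge0$ and, for every $\tau>0$,

$$\rho B[x]\le\tau\,a^{\mathrm T}x\qquad\text{for all } x\in[0,\tau]^n. \tag{2}$$

Define

$$\rho(L)=\inf\{\rho\ge1: L\text{ certifies }0\text{ for every }\rho\text{-stable }f\},$$

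with $\inf\emptyset=\infty$. A class that gives a necessary and sufficient condition has $\rho(L)=1$. For a class of polynomials, let

$$H(L)=\{-\tfrac12\nabla^2l(0):l\in L\}.$$

Throughout, $d\ge2$. We begin with a consequence of Markov's inequality, a familiar source of degree bounds for positivity certificates [14].

**Proposition 2.1.** *Let $B\succeq0$, let a polynomial $l$ of degree at most $d$ certify $0$, and put $H=-\frac12\nabla^2l(0)$. Then*

$$H\succeq B\qquad\text{and}\qquad H_{ii}\le(d-1)^2a_i,\quad i=1,\dots,n. \tag{3}$$

*Proof* We may assume $l(0)=0$. The function $f-l$ is minimized at $0$, so $H\succeq B$. Write $l(te_i)=tq(t)$. Then $\deg q\le d-1$ and $q'(0)=-H_{ii}$. Since $0\le l\le f$ on $S$, we have $|q-a_i/2|\le a_i/2$ on $[0,1]$. Markov's inequality states that $\max|g'|\le2m^2\max|g|$ on $[0,1]$ when $\deg g\le m$. Hence $|q'(0)|\le(d-1)^2a_i$. □

For $1\le s\le n$, split the coordinates into $s$ blocks whose sizes $n_1,\dots,n_s$ differ by at most one. Let $x^{(j)}$ agree with $x$ on block $j$ and vanish elsewhere. Let $L_s$ be the space of functions $\beta^{\mathrm T}x-H[x]$ with $H$ block-diagonal. Define

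$$\nu(n,s)=\dim H(L_s)=\sum_{j=1}^s\frac{n_j(n_j+1)}2,\qquad \sigma(n,k)=\min\{s:\nu(n,s)\le k\}\quad(k\ge n).$$

The number $\nu(n,s)$ decreases strictly in $s$ and is at least $n^2/(2s)+n/2$. Blocks of size at most $\lfloor k/n\rfloor$ give $\nu\le k$. Therefore

$$\frac{n^2}{2k-n}\le\sigma(n,k)\le\Big\lceil\frac{2n^2}k\Big\rceil. \tag{4}$$

Turán's theorem states that a graph on $n$ vertices with independence number $s$ has at least $\nu(n,s)-n$ edges. We apply it to the leading entries of a matrix space, a device used for rank problems by Meshulam [15].

**Theorem 2.1.** *Let $L$ consist of polynomials of degree at most $d$, and let $H(L)$ lie in a subspace $V\subseteq S^n$ of dimension at most $k$. If $k<n$, then $\rho(L)=\infty$. Otherwise*

$$\rho(L)\ge\frac{\sigma(n,k)}{(d-1)^2}.$$

*Both conclusions already hold for objectives with $\operatorname{rank}B=1$.*

*Proof* Give the position $(i,j)$, $i\le j$, the weight $w(i,j)=2^i+2^j$. These weights are distinct. The *leading position* of a nonzero symmetric matrix is the heaviest position with a nonzero entry. By Gaussian elimination, $V$ has a basis $\{V_\pi:\pi\in\Pi\}$, indexed by a set $\Pi$ of at most $k$ positions, in which $V_\pi$ has leading position $\pi$ and entry $1$ there.

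For $0<\tau<1$ let $D_\tau=\operatorname{diag}(\tau^{2^1},\dots,\tau^{2^n})$. Let $E_\pi$ be the symmetric zero-one matrix supported on $\pi$ and its transpose. Then

$$\tau^{w(\pi)}D_\tau^{-1}V_\pi D_\tau^{-1}\longrightarrow E_\pi\qquad(\tau\to0).$$

The limits are linearly independent. So a bounded family $Q_\tau\in D_\tau^{-1}VD_\tau^{-1}$ has bounded coefficients in these rescaled bases as $\tau\to0$. Its limit points therefore lie in $V_0=\operatorname{span}\{E_\pi:\pi\in\Pi\}$.

Suppose that $L$ certifies $0$ for every $\rho$-stable $f$ with $\operatorname{rank}B=1$. Fix $\rho_1>\rho$ and a nonempty $J\subseteq\{1,\dots,n\}$ with indicator vector $e_J$. Take

$$a_i=(D_\tau)_{ii}^2,\qquad B=\rho_1^{-1}D_\tau e_Je_J^{\mathrm T}D_\tau .$$

If $i$ is the first nonzero coordinate of $z\in\{0,1\}^n$, then

$$\rho_1B[z]\le\Big(\sum_{j\ge i}\tau^{2^j}\Big)^2\le\frac{a_i}{(1-\tau)^2}\le\frac{a^{\mathrm T}z}{(1-\tau)^2}.$$

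Thus (1) holds for small $\tau$, and Proposition 2.1 gives $H_\tau\in V$ satisfying (3). The matrices $Q_\tau=D_\tau^{-1}H_\tau D_\tau^{-1}$ are positive semi-definite with diagonal entries at most $(d-1)^2$, so they are bounded. A limit point $Q$ satisfies

$$Q\in V_0,\qquad Q\succeq\rho_1^{-1}e_Je_J^{\mathrm T},\qquad Q_{ii}\le(d-1)^2. \tag{5}$$

Taking $J=\{i\}$ gives $Q_{ii}>0$. Hence $\Pi$ contains all diagonal positions, and $k\ge n$.

The other positions of $\Pi$ form a graph with at most $k-n$ edges. Let $J$ be a largest independent set of this graph. Turán's theorem gives $\nu(n,|J|)\le k$, so $|J|\ge\sigma(n,k)$. Every matrix in $V_0$ is diagonal on $J\times J$. Therefore (5) yields

$$\frac{|J|^2}{\rho_1}\le Q[e_J]=\sum_{i\in J}Q_{ii}\le|J|(d-1)^2.$$

Letting $\rho_1$ decrease to $\rho$ completes the proof. □

For quadratics the bound is attained for every $n$ and $k$.

**Corollary 2.1.** *We have $\rho(L_s)=s$. For $k\ge n$, the minimum of $\rho(L)$ over linear spaces of quadratics with $\dim H(L)\le k$ is exactly $\sigma(n,k)$.*

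*Proof* Let $f$ be $s$-stable and put $l(x)=a^{\mathrm T}x-s\sum_jB[x^{(j)}]$. Convexity gives $B[x]\le s\sum_jB[x^{(j)}]$, so $l\le f$ on $\mathbb R^n$. By (2), $sB[x^{(j)}]\le a^{\mathrm T}x^{(j)}$ on $S$, so $l\ge0=l(0)$ there. Thus $\rho(L_s)\le s$. Theorem 2.1 gives the lower bounds. □

The class of [1] is $L_n$. For concave $f$, the hypotheses of [1, Theorems 2.1 and 3.1] at $0$ both say that (3) holds with $d=2$ and $H$ diagonal. Their dilation factor is therefore exactly $n$. At the other end, omitting a single dimension of Hessians already forces $\rho(L)\ge2$.

A quadratic subgradient of a concave $f$ is concave, so it attains its minimum over $S$ at a vertex. Hence Corollary 2.1 also holds for the bivalent constraints $x\in\{0,1\}^n$, with stability defined by (1).

**Example 2.1.** Let

$$f(x)=5(x_1+10^2x_2+10^4x_3)-2(x_1+10x_2+100x_3)^2 .$$

The largest value of $B[z]/a^{\mathrm T}z$ over nonzero binary $z$ is $24642/50505<1/2$. So $0$ is a global minimizer even on $[0,2]^3$. The conditions of [1] on $[0,1]^3$ require $\operatorname{diag}(a)\succeq B$. This fails at $x=(1,10^{-1},10^{-2})^{\mathrm T}$, where the two forms equal $15$ and $18$. One off-diagonal entry suffices, since $a^{\mathrm T}x-4(x_1+10x_2)^2-4\cdot10^4x_3^2$ certifies $0$.

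## 3 Non-quadratic subgradients

We now show that the gain of order $d^2$ allowed by Theorem 2.1 can be realized. We split each coordinate into a small part and a remainder. The remainder is controlled by a level-set estimate of the kind used in [16].

**Proposition 3.1.** *If $f$ is $\rho$-stable and $y\ge0$, then*

$$\rho B[y]\le\frac\pi2\sum_{i=1}^na_i\Big(y_i+\frac{y_i^3}3\Big).$$

*Proof* Let $z(t)$ be the indicator vector of $\{i:y_i>t\}$, and put $\mu(t)=a^{\mathrm T}z(t)$. We have $y=\int_0^\infty z(t)\,dt$, and $\sqrt{B[\cdot]}$ is a seminorm. So (1) gives

$$\sqrt{\rho B[y]}\le\int_0^\infty\sqrt{\mu(t)}\,dt. \tag{6}$$

By the Cauchy–Schwarz inequality, the square of the right side is at most $\int_0^\infty(1+t^2)^{-1}dt\cdot\int_0^\infty(1+t^2)\mu(t)\,dt$. This is the stated bound. □

Let $T_m$ be the Chebyshev polynomial of degree $m$, and put

$$p(t)=\frac{1-T_m(1-2t)}{2m^2}.$$

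On $[-1,1]$ we have $|T_m|\le1$ and $|T_m'|\le m^2$. On $[1,\infty)$ we have $T_m\ge1$ and $T_m'\ge m^2$. Together with the parity of $T_m$, this gives

$$p(t)\le t\ \ (t\le0),\qquad 0\le p(t)\le\min\{t,m^{-2}\}\ \ (0\le t\le1),\qquad(-1)^mp(t)\le0\ \ (t\ge1). \tag{7}$$

We also use the convexity inequality

$$B[w+y]\le\frac{B[w]}\theta+\frac{B[y]}{1-\theta},\qquad0<\theta<1. \tag{8}$$

**Theorem 3.1.** *Let $k\ge3n$ and $d\ge2$. The infimum $\rho^*$ of $\rho(L)$, over linear spaces $L$ of dimension at most $k$ consisting of polynomials of degree at most $d$, satisfies*

$$\max\Big\{1,\frac{n^2}{2kd^2}\Big\}\le\rho^*\le3+\frac{216\,n^2}{kd^2}.$$

*Proof* The lower bound follows from Theorem 2.1 and (4). For the upper bound put $s=\sigma(n,k-2n)$, so that $s\le1+6n^2/k$. If $d\le5$, the space $L_s$ suffices.

Let $d\ge6$ and $m=2\lfloor d/6\rfloor$. Then $m\ge\max\{2,d/6\}$. Write $w_i=p(x_i)$ and $y_i=x_i-w_i$. Since $m$ is even, (7) gives $y\ge0$ for all $x\in\mathbb R^n$. Let $L$ be spanned by the functions $x_i$, the functions $y_i+y_i^3/3$, and the products $w_iw_j$ with $i,j$ in a common block. Its dimension is at most $\nu(n,s)+2n\le k$, and its members have degree at most $3m\le d$.

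Put $\rho=s/m^2+2\pi/3$ and $\theta=s/(m^2\rho)$, and let $f$ be $\rho$-stable. By (8) and Proposition 3.1, for all $x\in\mathbb R^n$,

$$B[x]\le R(x):=m^2\rho\sum_{j=1}^sB[w^{(j)}]+\frac34\sum_{i=1}^na_i\Big(y_i+\frac{y_i^3}3\Big).$$

For $x\in S$ we have $w\in[0,m^{-2}]^n$ and $y\in[0,1]^n$. Then (2) gives $R(x)\le a^{\mathrm T}w+a^{\mathrm T}y=a^{\mathrm T}x$. Since $R(0)=0$, the function $a^{\mathrm T}x-R(x)\in L$ certifies $0$. Finally, $\rho\le\frac14+\frac{2\pi}3+216n^2/(kd^2)$. □

For separable polynomials we also obtain the leading constant.

**Theorem 3.2.** *Let $d\ge4$ be even, and let $L$ consist of all sums $\sum_il_i(x_i)$ of polynomials of degree at most $d$. Then*

$$\frac{\sqrt n}{d-1}\le\sqrt{\rho(L)}\le\frac{\sqrt n}{d-1}+\sqrt{\frac{2\pi}3}.$$

*Proof* The Hessians are diagonal, so Theorem 2.1 with $k=n$ gives the lower bound. For the upper bound take $m=d-1$, which is odd, and put

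$$\varphi(t)=m^2tp(t),\qquad\psi(t)=\frac34\Big(t-(1-t)p(t)+\frac{t^2+t^4}6\Big).$$

These polynomials have degree at most $d$ and vanish at $0$. By (7), both are at most $t$ on $[0,1]$.

Write $t=w+y$, where $w=t$ for $t\le0$ and $w=\min\{t,p(t)\}$ for $t\ge0$. By (7), $w^2\le tp(t)$ and $0\le y\le|t|$. We check that $y\le t-(1-t)p(t)$.

*Case 1* If $t\le0$, then $y=0$, while $t-p(t)\ge0$ and $tp(t)\ge0$.

*Case 2* If $0\le t\le1$, then $y=t-p(t)$ and $tp(t)\ge0$.

*Case 3* If $t\ge1$, then $y\le t$ and $(t-1)p(t)\ge0$.

Also $y^3\le|t|^3\le(t^2+t^4)/2$. Hence $y+y^3/3\le\frac43\psi(t)$.

Define $\rho$ and $\theta$ by $\sqrt\rho=\sqrt n/m+\sqrt{2\pi/3}$ and $\theta=\sqrt n/(m\sqrt\rho)$. Let $f$ be $\rho$-stable, and split every coordinate of $x\in\mathbb R^n$ as above. Using $\rho B_{ii}\le a_i$ and Proposition 3.1, we get

$$B[w]\le n\sum_iB_{ii}w_i^2\le\theta^2\sum_ia_i\varphi(x_i),\qquad B[y]\le(1-\theta)^2\sum_ia_i\psi(x_i).$$

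By (8), the function

$$l(x)=\sum_ia_i\big(x_i-\theta\varphi(x_i)-(1-\theta)\psi(x_i)\big)$$

satisfies $l\le f$ on $\mathbb R^n$. It vanishes at $0$ and is non-negative on $S$. □

**Remark 3.1.** The slopes $a_i$ in Theorem 2.1 are widely spread, and some spread is unavoidable. Suppose that $a>0$ and put $\kappa=\sum_ia_i/\min_ia_i$. Let $y\ge0$ with $\sum_ia_iy_i^2=1$. Then $\int_0^\infty2t\mu(t)\,dt=1$, and $\mu$ vanishes beyond $(\min_ia_i)^{-1/2}$. Splitting (6) at $(\sum_ia_i)^{-1/2}$ and using the Cauchy–Schwarz inequality gives $\sqrt{\rho B[y]}\le1+\frac12\sqrt{\ln\kappa}$. Applying this to positive and negative parts yields $\rho B\preceq(4+\ln\kappa)\operatorname{diag}(a)$. So $L_n$ certifies $0$ once $\rho\ge4+\ln\kappa$. This is a weighted form of the logarithmic bound in [16].

## 4 Nonlinear classes

Fix an integer $\Delta\ge1$. Call $\mathcal Q\subseteq S^n$ *$k$-parametric* if it lies in the union of at most $2^k$ images of polynomial maps $\mathbb R^k\to S^n$ of degree at most $\Delta$. Subsets and affine images of such sets are again $k$-parametric.

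For example, consider all sums of a matrix of rank at most $r$ and a matrix with at most $h$ nonzero entries, in any positions. They form a $k$-parametric set with $\Delta=2$ and $k=O(nr+h\ln(en^2/h))$.

In this section $n\le k\le n^2$, and the positive constants $c,C,C_0,\dots$ depend only on $\Delta$. Matrices carry the Frobenius inner product and norm. We write $P$ for the orthogonal projector onto a uniformly random $r$-dimensional subspace of $\mathbb R^n$. We use four standard facts.

- **(F1)** (Sudakov; see [17].) A bounded set $K$ in Euclidean space is covered by $\exp(CW^2/R^2)$ balls of radius $R$, where $W=\mathbb E\sup_{x\in K}\langle g,x\rangle$ and $g$ is standard Gaussian.
- **(F2)** (Warren; see [18].) If $M\ge k$, then $M$ polynomials of degree at most $\Delta$ on $\mathbb R^k$ realize at most $(8e\Delta M/k)^k$ sign vectors in $\{-,0,+\}^M$.
- **(F3)** ([17, Chap. 5].) A 1-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $2e^{-cnt^2}$. Also, $\Pr(P_{ii}>2r/n)\le2e^{-cr}$.
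- **(F4)** (Milman; see [19].) Let $F$ be 1-Lipschitz on the unit sphere, $0<\eta\le\frac12$ and $1\le r\le c_0\eta^3n$. With probability at least $3/4$, $|F(u)-\mathbb EF|\le\eta$ for every unit vector $u$ in the range of $P$.

**Lemma 4.1.** *Let $\mathcal K$ be a $k$-parametric set of positive semi-definite matrices of trace at most $n$. Let $0<\varepsilon\le1$ and $\Gamma=n^2/(k\varepsilon)$. Then $\mathcal K$ splits into at most $(2\Gamma)^{Ck}$ sets of diameter at most $\delta=\varepsilon\sqrt{k/n}$.*

*Proof* A standard Gaussian element of $S^n$ has expected spectral norm $O(\sqrt n)$, so $W\le Cn^{3/2}$. By (F1), $\mathcal K$ is covered by $e^{Ck}$ balls of radius $R=n^{3/2}/\sqrt k=\Gamma\delta$.

Fix one ball. Take orthonormal coordinates $q_i$, $1\le i\le n(n+1)/2$, with origin at its centre. Group the points of $\mathcal K$ in the ball by the signs of all the numbers

$$q_i-\frac{j\delta}{2n},\qquad j\in\mathbb Z,\quad|j|\le j_0:=\Big\lceil\frac{2nR}{\delta\sqrt k}\Big\rceil\le3\Gamma^{3/2}.$$

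There are between $k$ and $7k\Gamma^{5/2}$ such numbers. By (F2), there are at most $2^k(56e\Delta\Gamma^{5/2})^k$ groups.

Within a group, the indices with $|q_i|>j_0\delta/(2n)$ are the same for all points. There are at most $k$ of them, because $j_0\delta/(2n)\ge R/\sqrt k$. Every other coordinate varies by at most $\delta/(2n)$, so together the other coordinates contribute at most $\delta/2$ to the diameter. The exceptional coordinates range over a ball of radius $R$ in dimension at most $k$. That ball splits into at most $(9\Gamma)^k$ sets of diameter at most $\delta/2$. Multiplying the three counts proves the lemma. □

The next result says that a class with few parameters cannot majorize a random projector with much smaller trace than the identity does.

**Proposition 4.1.** *Let $\mathcal Q$ be $k$-parametric, $0<\varepsilon\le1$ and $r\le n$. Suppose that*

$$\varepsilon^2rn\ge C_0k\ln\frac{2n^2}{k\varepsilon}, \tag{9}$$

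*where $C_0$ is sufficiently large. With probability at least $3/4$, every $Q\in\mathcal Q$ with $Q\succeq P$ has $\operatorname{tr}Q\ge(1-\varepsilon)n$.*

*Proof* Let $\mathcal K=\{Q\in\mathcal Q:Q\succeq0,\ \operatorname{tr}Q\le(1-\varepsilon)n\}$. Condition (9) implies $r\ge k/n$. By Lemma 4.1, applied with $\varepsilon/8$, the set $\mathcal K$ contains an $\varepsilon\sqrt r/8$-net $\mathcal N$ of size at most $(16n^2/(k\varepsilon))^{Ck}$.

For $Q\succeq0$ put $\Phi(Q)=I-(I+Q)^{-1}$. This map preserves the semi-definite order. It is 1-Lipschitz, since

$$\Phi(Q)-\Phi(Q')=(I+Q)^{-1}(Q-Q')(I+Q')^{-1}.$$

As $t/(1+t)\le(1+t)/4$ for $t\ge0$, every $Q_0\in\mathcal N$ satisfies

$$\mathbb E\langle\Phi(Q_0),P\rangle=\frac rn\operatorname{tr}\Phi(Q_0)\le\frac r2-\frac{\varepsilon r}4.$$

Suppose that $Q\in\mathcal K$ and $Q\succeq P$. Then $\Phi(Q)\succeq\Phi(P)=P/2$. Since $\|P\|=\sqrt r$, a nearest $Q_0\in\mathcal N$ has

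$$\langle\Phi(Q_0),P\rangle\ge\frac r2-\frac{\varepsilon r}8. \tag{10}$$

Write $P=YY^{\mathrm T}$, where $Y$ consists of the first $r$ columns of a random rotation. Since $0\preceq\Phi(Q_0)\preceq I$, the left side of (10) is a $2\sqrt r$-Lipschitz function of that rotation. By (F3), (10) has probability at most $2e^{-c\varepsilon^2rn}$ for each fixed $Q_0$. By (9), the sum of these probabilities over $\mathcal N$ is at most $1/4$. □

**Theorem 4.1.** *Let $L$ consist of polynomials of degree at most $d$, and let $H(L)$ be $k$-parametric, where $n\le k\le n^2$. Then*

$$\rho(L)\ge\frac{c\,n^2}{d^2k\ln(2n^2/k)}.$$

*Proof* Put $r=\lceil C_1(k/n)\ln(2n^2/k)\rceil$ with $C_1$ large. If $r>n$, the claim follows from $\rho(L)\ge1$. Otherwise (9) holds with $\varepsilon=1/2$. Moreover $r\ge C_1\ln(2n)$, because $t\ln(2n/t)\ge\ln(2n)$ on $[1,n]$ by concavity.

Let $\rho>\rho(L)$, $\beta=n/(8r\rho)$ and $D=\operatorname{diag}(2,2^2,\dots,2^n)$. Apply Proposition 4.1 to $\mathcal Q=\beta^{-1}D^{-1}H(L)D^{-1}$. By (F3), some $P$ satisfies its conclusion and also has $P_{ii}\le2r/n$ for all $i$.

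Take $a_i=4^i$ and $B=\beta DPD$. If $i$ is the last nonzero coordinate of $z\in\{0,1\}^n$, then

$$\rho B[z]\le\rho\beta\Big(\sum_{j\le i}2^j\sqrt{P_{jj}}\Big)^2\le4^i\le a^{\mathrm T}z.$$

So $f$ is $\rho$-stable, and some $H\in H(L)$ satisfies (3). The matrix $Q=\beta^{-1}D^{-1}HD^{-1}\in\mathcal Q$ majorizes $P$. Therefore

$$n/2\le\operatorname{tr}Q\le nd^2/\beta=8r\rho d^2,$$

which gives the bound. □

Proposition 4.1 also limits the usual approximation ratios. For a quadratic form $f=-B[\cdot]$, let $f^*$ be its minimum over $\{-1,1\}^n$. The best lower bound on $f^*$ that $L$ provides is

$$b_L(f)=\sup\Big\{\gamma+\min_{x\in\{-1,1\}^n}l(x):\ l\in L,\ \gamma\in\mathbb R,\ l+\gamma\le f\text{ on }\mathbb R^n\Big\}.$$

For $L=L_n$ this is the standard semidefinite bound. The instances below are random-subspace versions of the Gaussian examples known for that case [8, 9, 11]. The new point is that they defeat an entire parametric class.

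**Theorem 4.2.** *Let $L$ consist of quadratics, and let $H(L)$ be $k$-parametric, where $2\le n\le k\le n^2$.*

1°. *If $n\to\infty$ and $k=o(n^2)$, there are concave forms $f$ with $f^*<0$ and $b_L(f)/f^*\ge\pi/2-o(1)$.*

2°. *There is a form $f$ with zero diagonal, $f^*<0$ and $b_L(f)/f^*\ge c\ln(n^2/k)$.*

*Proof* Suppose that $l+\gamma\le f$ and $H=-\frac12\nabla^2l$. Then $H\succeq B$ and $l(0)+\gamma\le0$. Averaging over any random vertex $\xi$ of mean zero gives

$$\gamma+\min_{\{-1,1\}^n}l\le-\mathbb E\,H[\xi]. \tag{11}$$

1°. Fix a small $\eta>0$, and put $\varepsilon=\eta$ and $r=\lfloor c_0\eta^3n\rfloor$. Then (9) holds for large $n$. The function $F(u)=\|u\|_1/\sqrt n$ is 1-Lipschitz, and its mean on the sphere tends to $\sqrt{2/\pi}$. Choose $P$ satisfying the conclusions of (F4) and of Proposition 4.1 for $H(L)$, and take $B=P$. For large $n$,

$$-f^*=\max\{\|u\|_1^2:Pu=u,\ \|u\|=1\}\le\big(\sqrt{2/\pi}+2\eta\big)^2n.$$

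With uniform $\xi$, (11) gives $b_L(f)\le-(1-\eta)n$. As $\eta$ is arbitrary, the claim follows.

2°. Every nonzero form with zero diagonal has $f^*<0$ and ratio at least $1$. So we may assume that $n^2/k$ exceeds a large constant. Put

$$\eta=(k/n^2)^{1/14},\quad h=\lceil\eta^{-3}\rceil,\quad m=\lfloor n/h\rfloor,\quad r=\lfloor c_0\eta^3m\rfloor,\quad\Lambda=\eta^{-2},\quad\varepsilon=\frac1{2(1+\Lambda)}.$$

Since $\eta\ge n^{-1/14}$, both $m$ and $r$ are large. Also $m\le k\le m^2$ and

$$\varepsilon^2rm\ge c\eta^{13}n^2=ck(n^2/k)^{1/14}.$$

Thus (9) holds in dimension $m$.

Define $\lambda>0$ by $\eta=e^{-C_2\lambda^2}$, where $C_2$ is a large absolute constant. Our assumption on $n^2/k$ gives $\lambda\ge1$ and $m\ge18\lambda^2$. Let $F(u)$ be the distance from $u\in\mathbb R^m$ to $(\lambda/\sqrt m)[-1,1]^m$. Then

$$F(u)\ge m^{-1/2}\sum_i\big(|u_i|-\lambda/\sqrt m\big)_+\ge m^{-1}\,\#\{i:\sqrt m\,|u_i|\ge\lambda+1\}.$$

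For $u$ uniform on the sphere, $\sqrt m\,u_1$ has density at least $ce^{-t^2}$ where $t^2\le m/2$. Integrating over $[\lambda+1,\lambda+2]$ gives $\mathbb EF\ge2\eta$. By (F4), with probability at least $3/4$ we have $F\ge\eta$ on the unit vectors in the range of the random projector $P\in S^m$. Assume this event, and put

$$M=P-\Lambda(I-P).$$

Let $y\in[-1,1]^m$. If $\|Py\|^2>m/\lambda^2$, then $y/\|Py\|$ lies in the cube defining $F$. Hence $\|y-Py\|\ge\eta\|Py\|$ and $M[y]\le0$. Otherwise $M[y]\le\|Py\|^2\le m/\lambda^2$. So $M[y]\le m/\lambda^2$ in both cases.

Choose disjoint sets $G_1,\dots,G_m$ of $h$ coordinates each. Let $y_j(x)$ be the average of $x$ over $G_j$, and define

$$B[x]=M[y(x)]-h^{-2}\sum_{j=1}^mM_{jj}\sum_{i\in G_j}x_i^2.$$

This form is nonzero and has zero diagonal. Since $M_{jj}\ge-\Lambda$ and $\Lambda/h\le\eta\le\lambda^{-2}$, we have

$$0<-f^*\le2m/\lambda^2.$$

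Let $E:\mathbb R^m\to\mathbb R^n$ copy the $j$th coordinate to $G_j$, and copy the first coordinate to all unused positions. Since $M_{jj}\le1$, we have $E^{\mathrm T}BE\succeq M-I/h$. Thus $H\succeq B$ implies

$$Q(H):=\frac{E^{\mathrm T}HE+(\Lambda+1/h)I}{1+\Lambda}\succeq P.$$

The set $Q(H(L))$ is $k$-parametric and does not depend on $P$. So we can choose $P$ to satisfy the conclusion of Proposition 4.1 for this set as well. Then every $H\in H(L)$ with $H\succeq B$ has

$$\operatorname{tr}(E^{\mathrm T}HE)\ge\Big(\frac12-\frac1h\Big)m\ge\frac m4.$$

Apply (11) with $\xi$ the image under $E$ of a uniform sign vector. This gives $b_L(f)\le-m/4$. The ratio is therefore at least $\lambda^2/8=\ln(n^2/k)/(112C_2)$. □

The forms in Theorem 4.2 have the same minimum on $[-1,1]^n$ as on its vertices. Minimizing $l$ over the whole box can only lower $b_L(f)$. So the theorem holds for box constraints too.

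## 5 Conclusion and future work

For concave objectives, the conditions of [1] fall short of necessity by a dilation of exactly $n$. A linear class of polynomials of degree $d\ge2$ and dimension $k\ge3n$ can reduce this to order $1+n^2/(kd^2)$, and no further. A bounded factor thus requires order $n^2$ parameters with quadratic subgradients, even for nonlinear parametric classes. Separable subgradients achieve it with degree of order $\sqrt n$.

Two questions remain open here. The first is whether the logarithm in Theorem 4.1 can be removed. The second is the true order of the ratio in Theorem 4.2, part 2°, when $k=n^{2-o(1)}$. For $k\le n^{2-\varepsilon}$ with fixed $\varepsilon>0$, our bound matches the $O(\log n)$ guarantee of the diagonal class [9, 10].
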